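\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\CC}{{\bf (C)}}
\newcommand{\DD}{{\bf (D)}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill$\Box$\par\medskip}

\begin{document}
\title{CONVERSE NORM THEOREMS FOR GENERAL PRODUCTS OF MATRICES}
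\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neumann and Schneider showed that the products of distinct terms of a
sequence of matrices, taken in any order, are uniformly bounded if the
amounts by which the norms of the terms exceed $1$ are summable. We prove
a converse in every dimension. If such products of real $n\times n$
matrices are uniformly bounded, then there is an operator norm in which
the excesses are $p$--summable for all $p>\max(1,(n-1)/2)$. This threshold
is sharp, and for complex matrices it is $\max(1,n-1)$. Summability itself
is necessary for real $2\times2$ matrices, and is not necessary for real
$n\ge4$ or complex $n\ge3$. In the two intermediate cases we show that the
sum of any $m$ excesses is $O(\log^2m)$, and we leave summability open.
For nonzero real $2\times2$ matrices we also give a necessary and
sufficient condition for all general products to be bounded and to
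converge to $0$ even after finitely many matrices are adjoined to the
sequence.
\end{abstract}

\section{Introduction}
\label{sec1}

Norms are the usual tool for proving that infinite products of matrices
are bounded or convergent. When factors may be repeated freely, the tool
is known to be adequate. By Rota and Strang \cite{RoSt60}, a set of
matrices generates a bounded semigroup exactly when its members are
nonexpansive in a common norm. Vladimirov, Elsner and Beyn
\cite{VlElBe00} showed that all left products from a finite set converge
exactly when its members are paracontracting in a common norm. For finite
sets, products built by insertion were studied by Vladimirov
\cite{Vlad16}, and products with constrained frequencies by Kozyakin
\cite{Kozy14}.

Our subject is the {\it general products} of a sequence
$A_1,A_2,\ldots$, in which the order is arbitrary but no term may be used
twice. They come from the theory of inhomogeneous Markov chains, see
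Seneta \cite{Sene81}. Write $a_+=\max(a,0)$. Neumann and Schneider
\cite[Section 3]{NeSc98} introduced, for a submultiplicative norm $\mu$,
the conditions
\[
\CC\quad\sum_i(\mu(A_i)-1)_+<\infty,\qquad\qquad
\DD\quad\sum_i(1-\mu(A_i))_+=\infty .
\]
They proved that \CC\ makes the general products bounded, and that \CC\
and \DD\ together make them converge to $0$. We ask how much of this is
necessary. The Rota--Strang construction does not answer the question,
since products without repetition do not form a semigroup, and we know of
no earlier converse.

The answer depends on the dimension. Let $d=n-1$ for real and $d=2n-2$ for
complex $n\times n$ matrices, $n\ge2$. Put $h(0)=0$ and, for $m\ge1$,
\begin{equation}
\label{defh}
h(m)=\begin{cases}
1,&d=1,\\ (2+\log m)^2,&d=2,\\ m^{1-2/d},&d\ge3.
\end{cases}
\end{equation}
Our main result, Theorem \ref{main}, says that if the general products are
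uniformly bounded, then there is one operator norm in which any $m$ terms
of the series in \CC\ have sum $O(h(m))$. Nothing else is assumed about
the matrices. For $d=1$ this says that \CC\ is necessary and sufficient.
For $d\ge3$ the order of $h$ is best possible. For $d=2$ we do not know
whether the logarithms can be removed.

The paper is arranged as follows. Section 2 contains the definitions and
an estimate for the size of a family of norms. In Section 3 we show that a
vector field on a cube whose values lie in a small convex set has small
divergence at some point. In Section 4 we apply this to the Rota--Strang
norm of a random subsequence and obtain the main result. Section 5 proves
sharpness. It yields, for example, real positive definite $4\times4$
matrices whose general products all converge to $0$, although each
spectral radius exceeds $1$ and the product of the spectral radii is
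infinite.

In Section 6, which does not use Sections 3--5, we consider convergence to
$0$ for real $2\times2$ matrices. The conjunction of \CC\ and \DD\ is not
necessary even there. For nonzero matrices, a version of it in which the
norm may vary is equivalent to boundedness together with convergence to
$0$ that survives the addition of finitely many terms. Section 7 gives the
consequences for partial norms and for chains with three states.

\section{General Products and Families of Norms}
\label{sec2}

Throughout, $\F$ is $\R$ or $\C$, $n\ge2$, and $d$ and $h$ are as above.
The differences $h(m)-h(m-1)$ are nonnegative and nonincreasing. We write
$|x|$ for the Euclidean norm, $\|A\|$ for its operator norm, and $\nu^0$
for the operator norm induced by a norm $\nu$ on $\F^n$. The symbol $c_n$
denotes positive constants that depend only on $n$.

\begin{defin}
\label{general}
{\rm Let $B_1,B_2,\ldots$ be a permutation of $A_1,A_2,\ldots$. As in
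\cite{NeSc98}, a {\it general product} $C_{p,r}$ is a product of
$B_{p+1},\ldots,B_{p+r}$ in any order. The general products {\it converge
to} $0$ if $C_{p,r}\to0$ as $r\to\infty$, whatever the permutation, the
integer $p\ge0$ and the orders. They {\it converge stably to} $0$ if this
holds for every sequence obtained by adjoining finitely many matrices
(possibly none) to the given one. They are {\it bounded} if for some
$M\ge1$
\begin{equation}
\label{bdd}
\|A_{i_1}\cdots A_{i_r}\|\le M\quad\mbox{whenever $i_1,\ldots,i_r$ are
distinct.}
\end{equation}}
\end{defin}

Condition \CC\ gives (\ref{bdd}), since
$\prod_i\max(1,\mu(A_i))<\infty$. Conditions \CC\ and \DD\ give stable
convergence, since neither is affected by finitely many terms. For
nonsingular matrices the uniformity in (\ref{bdd}) is automatic:

\begin{lemma}
\label{uniform}
If the $A_i$ are nonsingular and each sequence $C_{0,1},C_{0,2},\ldots$ is
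bounded, then {\rm(\ref{bdd})} holds for some $M$.
\end{lemma}

\bp
Suppose not. Then the products that avoid a given finite set of indices
are also unbounded, because any product can be cut at those indices into a
bounded number of pieces. Start with $W_0=I$. To form $W_{k+1}$, multiply
$W_k$ by the first unused term, and then by a product of unused terms so
large that $\|W_{k+1}\|>k$. This is possible by nonsingularity. The index
sets of the $W_k$ increase and exhaust the indices, so the $W_k$ all occur
in one sequence $(C_{0,r})$, a contradiction.
\ep

For $M\ge1$ let $\cN_M$ be the set of norms $\nu$ on $\F^n$ with
$|x|\le\nu(x)\le M|x|$. It is convex, and it is compact in the metric
\[
\dist(\nu,\nu')=\max_{|x|\le1}|\nu(x)-\nu'(x)| .
\]
We use a theorem of Bronshtein \cite[Theorem 6]{Bron76}, see also
\cite[Theorem 3.2]{GuSe13}: the convex functions on $[-1,1]^d$ with a
given bound and a given Lipschitz constant can be covered by
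$\exp(O(\epsilon^{-d/2}))$ balls of radius $\epsilon$ in the supremum
norm.

\begin{lemma}
\label{entropy}
For $0<\epsilon\le1$, the set $\cN_M$ is a union of at most
$\exp(c_n\epsilon^{-d/2})$ sets of diameter at most $M\epsilon$.
\end{lemma}

\bp
For $j=1,\ldots,n$, consider the $d$--dimensional cube on which $x_j=1$
and the real and imaginary parts of the other coordinates lie in $[-1,1]$.
On it $\nu/M$ is convex, $1$--Lipschitz and at most $\sqrt{2n}$. Every $x$
with $|x|\le1$ is a point of one of these cubes times a scalar of modulus
at most $1$. Now apply Bronshtein's theorem on each cube.
\ep

\section{A Bound for the Divergence of a Vector Field}
\label{sec3}

We recall some facts on mixed volumes, see \cite[Section 5.1 and Theorem
7.2.1]{Schn14}. Let $\Omega\subset\R^N$ be compact and convex, with
nonempty interior and outer normal ${\bf n}$. For a nonempty compact
convex set $X$ put
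\[
w(X)=\frac1{\vol\Omega}\int_{\partial\Omega}
\max_{z\in X}\langle z,{\bf n}\rangle\,dS .
\]
Then $w$ is monotone, translation invariant, positively homogeneous and
additive under vector sums, and $w(\Omega)=N$. For a convex body
$\Omega'$,
\begin{equation}
\label{deriv}
\frac{d}{ds}\Big|_{s=0+}\log\vol\big((1-s)\Omega+s\Omega'\big)
=w(\Omega')-w(\Omega).
\end{equation}
Minkowski's first inequality,
$w(\Omega')\ge N(\vol\Omega'/\vol\Omega)^{1/N}$, implies
\begin{equation}
\label{mink}
w(\Omega')-w(\Omega)\ \ge\ \log(\vol\Omega'/\vol\Omega).
\end{equation}

The next proof is a chaining argument in the sense of Dudley
\cite{Dudl67}, with (\ref{mink}) in place of a tail estimate. Averaging
over a domain shaped by the range of a map resembles the device of Hardt
and Talwar \cite{HaTa10}. Mixed volumes are related to covering numbers in
the opposite direction in Liu \cite{Liu20}.

\begin{prop}
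\label{chain}
Let $Z\subset\R^N$ be nonempty, compact and convex. For $k\ge0$ let
$Q_k=\prod_{i=1}^N[0,q_{k,i}]$, where $\max_iq_{k,i}\to0$, and suppose
that $Z$ is covered by at most $e^{\eta_k}$ translates of $Q_k$, with
$\eta_0=0$. Let $\lambda_k>0$ satisfy
\begin{equation}
\label{budget}
\sum_{k\ge0}q_{k,i}/\lambda_k\le1,\qquad i=1,\ldots,N.
\end{equation}
Then every continuously differentiable $F:[0,1]^N\to Z$ satisfies
\[
\min_t\,\dv F(t)\ \le\ 2\sum_{k\ge0}\lambda_k\eta_{k+1}.
\]
\end{prop}

\bp
Let $\cX_k$ be the family of nonempty compact convex subsets of $Z$ that
lie in a translate of $Q_k$. It is compact in the Hausdorff metric, and it
contains $(1-s)X+sX'$ whenever it contains $X$ and $X'$ and $0\le s\le1$.
Put $a_k=1/(2\lambda_k)$ and fix $L$. Choose $X_k\in\cX_k$,
$0\le k\le L$, so as to maximize the volume of
\[
\Omega=[0,\tfrac12]^N+\sum_{k=0}^La_kX_k ,
\]
and form $w$ with this $\Omega$. Let $\Omega_k(X)$ be the same sum with
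$X$ in place of $X_k$, so that
\[
w(\Omega_k(X))-w(\Omega)=a_k(w(X)-w(X_k)).
\]
Maximality and (\ref{deriv}) give
\begin{equation}
\label{maxw}
w(X)\le w(X_k)\quad\mbox{for all }X\in\cX_k .
\end{equation}

Let $k<L$. The set $X_k$ is a union of at most $e^{\eta_{k+1}}$ sets
$X\in\cX_{k+1}$, and $\Omega$ is the union of the corresponding
$\Omega_k(X)$. One of these has volume at least
$e^{-\eta_{k+1}}\vol\Omega$. For that $X$, (\ref{mink}) and (\ref{maxw})
yield
\[
w(X_k)\le w(X)+\eta_{k+1}/a_k\le w(X_{k+1})+2\lambda_k\eta_{k+1}.
\]
Now $Z\in\cX_0$. Also $w(X_L)\le2N\max_iq_{L,i}$, since
$w([0,\frac12]^N)\le w(\Omega)=N$. Hence
\[
w(Z)\le2\sum_{k<L}\lambda_k\eta_{k+1}+2N\max_iq_{L,i}.
\]
By (\ref{budget}), a translate of $\Omega$ lies in $[0,1]^N$. By the
divergence theorem, the mean of $\dv F$ over that translate is at most
$w(Z)$. Let $L\to\infty$.
\ep

\begin{cor}
\label{weighted}
Let $\alpha_1\ge\cdots\ge\alpha_N>0$, and let $\ell:\cN_M\to\R^N$ be
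affine with
$|\ell_i(\nu)-\ell_i(\nu')|\le\alpha_i\dist(\nu,\nu')/M$. Then every
continuously differentiable $F:[0,1]^N\to\ell(\cN_M)$ satisfies
\[
\min_t\,\dv F(t)\ \le\ c_n\sum_{i=1}^N\alpha_i\big(h(i)-h(i-1)\big).
\]
\end{cor}

\bp
Take $Z=\ell(\cN_M)$ and
\[
\omega_{k,i}=2^{-2k/d}\min(1,i^2/4^k),\qquad
q_{k,i}=\alpha_i\omega_{k,i}.
\]
Since $\cN_M$ has diameter at most $M$, we may take $\eta_0=0$. By Lemma
\ref{entropy}, $Z$ is covered by $\exp(c_n2^k)$ boxes with sides
$\alpha_i2^{-2k/d}$. For $i\le2^k$ cut the $i$th side into
$\lceil4^k/i^2\rceil$ equal parts. This multiplies the number of boxes by
at most $\prod_{i\le2^k}(2\cdot4^k/i^2)\le(2e^2)^{2^k}$. So we may take
$\eta_k\le c_n2^k$.

Put $S_m=\sum_{k\ge0}(2^k\omega_{k,m})^{1/2}$. The terms with $2^k\le m$
equal $2^{k(1/2-1/d)}$, and the others have sum $O(m^{1/2-1/d})$. Thus
$S_m^2\le c_nh(m)$. The numbers
$\lambda_{k,m}=S_m(\omega_{k,m}/2^k)^{1/2}$ satisfy
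\[
\sum_k\omega_{k,m}/\lambda_{k,m}=1,\qquad
\sum_k2^k\lambda_{k,m}=S_m^2 .
\]
Let $b_m=\alpha_m-\alpha_{m+1}$, with $\alpha_{N+1}=0$, and
$\lambda_k=\sum_{m=1}^Nb_m\lambda_{k,m}$. The Cauchy--Schwarz inequality
gives $\alpha_i^2\le\lambda_k\sum_{m\ge i}b_m/\lambda_{k,m}$. Since
$\omega_{k,i}\le\omega_{k,m}$ for $i\le m$,
\[
\sum_k\frac{q_{k,i}}{\lambda_k}\le
\frac1{\alpha_i}\sum_{m\ge i}b_m\sum_k\frac{\omega_{k,m}}{\lambda_{k,m}}=1.
\]
Proposition \ref{chain} now gives the bound $c_n\sum_mb_mh(m)$, and
summation by parts finishes the proof.
\ep

\section{Boundedness of General Products}
\label{sec4}

Assume (\ref{bdd}). For $S\subseteq\{1,\ldots,N\}$ let $\nu_S(x)$ be the
maximum of $|Wx|$ over all products $W$ with distinct indices in $S$,
including $W=I$. Then $\nu_S\in\cN_M$. For $t\in[0,1]^N$ define
\[
\nu_t=\sum_S\Big(\prod_{i\in S}t_i\prod_{i\notin S}(1-t_i)\Big)\nu_S
\ \in\ \cN_M .
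\]
This is the multilinear extension of $S\mapsto\nu_S$, as used by Owen
\cite{Owen72} for the Shapley value. Its partial derivatives
$\partial_i=\partial/\partial t_i$ control the expansion caused by the
individual matrices.

\begin{lemma}
\label{influence}
For all $t$, $i$ and $x$,
\[
\nu_t(A_ix)-\nu_t(x)\ \le\ \partial_i\nu_t(A_ix)+\partial_i\nu_t(x).
\]
\end{lemma}

\bp
Let $\nu^-$ and $\nu^+$ be $\nu_t$ with $t_i$ replaced by $0$ and by $1$.
For $i\notin S$ we have $\nu_S\le\nu_{S\cup\{i\}}$ and
$\nu_S(A_ix)\le\nu_{S\cup\{i\}}(x)$. Hence
$\partial_i\nu_t=\nu^+-\nu^-\ge0$ and $\nu^-(A_ix)\le\nu^+(x)$. It remains
to subtract the identities
\[
\nu_t(A_ix)=\nu^-(A_ix)+t_i\partial_i\nu_t(A_ix),\qquad
\nu_t(x)=\nu^+(x)-(1-t_i)\partial_i\nu_t(x).
\]
\ep

We can now prove our main result.

\begin{theorem}
\label{main}
Let $A_1,A_2,\ldots$ be matrices in $\F^{n,n}$ that satisfy
{\rm(\ref{bdd})}. Then there is a norm $\nu\in\cN_M$ such that, for every
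finite set $E$ of indices,
\begin{equation}
\label{mainineq}
\sum_{i\in E}(\nu^0(A_i)-1)_+\ \le\ c_nM^2\,h(|E|).
\end{equation}
\end{theorem}

\bp
Let $c$ be the constant of Corollary \ref{weighted}. To a finite nonempty
$E$ and vectors $x_i$ with $|x_i|\le1$, $i\in E$, we associate the
continuous affine function
\[
g(\nu)=\sum_{i\in E}\big(\nu(A_ix_i)-\nu(x_i)\big)-2cM^2h(|E|)
\]
on $\cN_M$. The unit ball of $\nu$ lies in the Euclidean one, so
\[
(\nu^0(A_i)-1)_+\le\max_{|x|\le1}\big(\nu(A_ix)-\nu(x)\big).
\]
It therefore suffices to find a $\nu$ at which every such $g$ is
nonpositive.

Suppose that there is none. By compactness, finitely many of these
functions $g_s$, with data $E_s$ and $x_{s,i}$, satisfy $\max_sg_s>0$ on
$\cN_M$. Separate the compact convex set $\{(g_s(\nu))_s:\nu\in\cN_M\}$
from the nonpositive orthant. After discarding zero weights, we obtain
$\theta_s>0$ with
\begin{equation}
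\label{separate}
\sum_s\theta_sg_s(\nu)>0\quad\mbox{for all }\nu\in\cN_M .
\end{equation}
Put $\alpha_i=\sum_{s:\,i\in E_s}\theta_s$. Renumber the matrices so that
$\bigcup_sE_s=\{1,\ldots,N\}$ and $\alpha_1\ge\cdots\ge\alpha_N$. Define
\[
\ell_i(\nu)=\frac1{2M^2}\sum_{s:\,i\in E_s}
\theta_s\big(\nu(A_ix_{s,i})+\nu(x_{s,i})\big).
\]
Since $\|A_i\|\le M$, Corollary \ref{weighted} applies to the polynomial
map $F(t)=\ell(\nu_t)$. Let $t$ minimize $\dv F$. By Lemma
\ref{influence},
\begin{align*}
\sum_s\theta_s\sum_{i\in E_s}\big(\nu_t(A_ix_{s,i})-\nu_t(x_{s,i})\big)
&\le2M^2\dv F(t)\\
&\le2cM^2\sum_s\theta_s\sum_{i\in E_s}\big(h(i)-h(i-1)\big)\\
&\le2cM^2\sum_s\theta_sh(|E_s|).
\end{align*}
The last step holds because the differences of $h$ are nonincreasing.
This contradicts (\ref{separate}) at $\nu=\nu_t$.
\ep

\begin{cor}
\label{planeC}
The general products from a sequence of real $2\times2$ matrices are
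bounded if and only if the sequence satisfies \CC\ for some operator
norm.
\end{cor}

\bp
In this case $h(m)=1$ for $m\ge1$.
\ep

\begin{cor}
\label{psum}
If the general products from a sequence in $\F^{n,n}$ are bounded, then
there is a norm $\nu$ such that
\[
\sum_i(\nu^0(A_i)-1)_+^{\,p}<\infty\quad\mbox{for every }p>\max(1,d/2).
\]
If $d\ge3$, the $k$th largest of the numbers $(\nu^0(A_i)-1)_+$ is
$O(k^{-2/d})$.
\end{cor}

\bp
By (\ref{mainineq}), fewer than $k$ of these numbers exceed
$c_nM^2h(k)/k$.
\ep

\begin{remark}
{\rm By Lemma \ref{uniform}, Theorem \ref{main} applies to every sequence
of nonsingular matrices whose general products converge to $0$. It also
controls repetitions. Under (\ref{bdd}), a product that uses $m$ terms,
each at most $k$ times, has norm at most $M\exp(c_nM^2k\,h(m))$. For real
$2\times2$ matrices this does not depend on $m$.}
\end{remark}

\section{Sharpness of the Bound}
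\label{sec5}

Passing between projections on two lines at a small angle $\delta$ loses
an amount of order $\delta^2$, and $\F^n$ has room for about $\delta^{-d}$
lines at mutual angles at least $\delta$. The same count governs
travelling salesman tours with squared distances, cf.\ \cite{Stee97}. It
leads to the following examples, where $\rho$ denotes the spectral radius.

\begin{theorem}
\label{sharp}
Let $d\ge3$, and let $\epsilon_1\ge\epsilon_2\ge\cdots>0$ satisfy
$\sum\epsilon_i^{d/2}<\infty$ and $\sum\epsilon_i=\infty$. Then there are
positive definite $A_i\in\F^{n,n}$ with $\rho(A_i)\ge1+\epsilon_i$ whose
general products are bounded and converge stably to $0$.
\end{theorem}

\bp
For a unit vector $v$, the unit vectors $u$ with
$|\langle u,v\rangle|^2>1-s$ have normalized surface measure at most
$c_ns^{d/2}$. Choose $i_0$ with
$c_n\sum_{i\ge i_0}(4\epsilon_i)^{d/2}<1$. We can then choose unit vectors
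$v_1,v_2,\ldots$ successively so that
\[
|\langle v_i,v_j\rangle|\le(1-4\epsilon_j)^{1/2}
\le e^{-\epsilon_i-\epsilon_j},\qquad i_0\le j<i .
\]
Put $P_i=e^{\epsilon_i}v_iv_i^*$ and $A_i=P_i+2^{-i}e^{-\epsilon_i}I$.

Let $E$ be a finite set of indices, all at least $i_0$. Multiplying the
bounds for consecutive factors, we see that the product of the $P_i$,
$i\in E$, in any order has norm at most
$e^{2\epsilon_1}\prod_Ee^{-\epsilon_i}$. On expanding, the corresponding
product of the $A_i$ has norm at most
\[
e^{2\epsilon_1}\prod_{i\in E}e^{-\epsilon_i}(1+2^{-i})
\le e^{2\epsilon_1+1}\exp\Big(-\sum_{i\in E}\epsilon_i\Big).
\]
The terms with $i<i_0$, together with finitely many adjoined matrices, cut
a general product into a bounded number of such pieces. Both assertions
follow, since $\sum\epsilon_i=\infty$.
\ep

\begin{cor}
\label{optimal}
Let $d\ge3$. In each of the following cases there is a sequence of
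positive definite matrices, with general products that are bounded and
converge stably to $0$, which has the stated property for every
submultiplicative norm $\mu$.

{\rm(i)} $\sum_i(\mu(A_i)-1)_+^{\,p}=\infty$ for all $0<p<d/2$. In
particular, \CC\ fails.

{\rm(ii)} $\sum_{i\le m}(\mu(A_i)-1)_+$ is not $O(f(m))$, where $f\ge1$ is
any prescribed function with $f(m)=o(h(m))$.
\end{cor}

\bp
Recall that $\mu\ge\rho$. For (i) take
$\epsilon_i=(i\log^2(i+1))^{-2/d}$. For (ii) choose $m_1<m_2<\cdots$ with
$f(m_j)\le4^{-j}h(m_j)$, and take
$\epsilon_i=\sum_{j:\,m_j\ge i}2^{-j}m_j^{-2/d}$. This sequence has
$\ell_{d/2}$ norm at most $1$, and
$\sum_{i\le m_j}\epsilon_i\ge2^jf(m_j)$.
\ep

\begin{remark}
{\rm The matrices $(1+\epsilon_i)I$ with
$\epsilon_i=(i\log^2(i+1))^{-1}$ show that no exponent below $1$ is ever
possible. Thus the threshold in Corollary \ref{psum} is sharp for all $n$
and both fields. We have not decided whether the exponent $p=d/2$ itself
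is admissible when $d\ge2$. For $d=2$ this is the question whether \CC\ is
necessary for real $3\times3$ and complex $2\times2$ matrices.}
\end{remark}

\section{Convergence to 0 in the Plane}
\label{sec6}

To characterize convergence to $0$ we must construct large products that
contain {\it all} of a prescribed set of factors. We do so by joining
factors in pairs. The method is in the spirit of the rounding of Beck and
Fiala \cite{BeFi81} and of Karp's patching of tours \cite{Karp79}.

In this section all matrices are real and $2\times2$. We fix $K\ge1$, and
implied constants depend only on $K$. For a compact set $\cA$ containing a
nonzero matrix, let $\nu^0(\cA)$ and $\|\cA\|$ denote maxima over $\cA$.
For a list of such sets put
\[
\Gamma=\Gamma(\cA_1,\ldots,\cA_m)=
\min_{\nu\in\cN_K}\sum_{i=1}^m\log\nu^0(\cA_i).
\]
Let $\cJ=\{I\}\cup\{T:\|T\|\le1/K\}$. This is a semigroup, and
$\nu^0(\cJ)=1$ for $\nu\in\cN_K$. We call a set $\cA$ as above {\it
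saturated} if $\cJ\cA\cJ=\cA$. A product of saturated sets is saturated.

Let $z(\theta)=(\cos\theta,\sin\theta)^T$. An {\it arrow} of a saturated
set $\cA$ is a triple $(A,s,t)$, with $A\in\cA$ and
$s,t\in\R/\pi\mathbb{Z}$, such that
\[
Az(s)=\pm e^gz(t)\quad\mbox{with}\quad e^g\ge K^{-2}\|\cA\| .
\]
We call $s$ its {\it tail}, $t$ its {\it head} and $g$ its {\it gain}. The
arrows form a compact set. Every pair $(s,t)$ occurs: multiply a member of
$\cA$ of maximal norm on both sides by suitable rank one members of
$\cJ$. We begin with a form of the familiar duality between potentials and
circulations.

\begin{lemma}
\label{circulation}
Saturated sets $\cA_1,\ldots,\cA_m$ have random arrows $(A_i,s_i,t_i)$,
with gains $g_i$, such that $\sum_i\E g_i\ge\Gamma$ and the laws of the
$s_i$ have the same sum as the laws of the $t_i$.
\end{lemma}

\bp
Let $u$ be continuous on $\R/\pi\mathbb{Z}$, and let $\gamma_i$ be the
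maximum of $g+u(t)-u(s)$ over the arrows of $\cA_i$. Define
$\phi(rz(\theta))=|r|e^{u(\theta)}$. Then
$\phi(Ax)\le e^{\gamma_i}\phi(x)$ for all $A\in\cA_i$ and all $x$, because
a triple whose gain is too small is dominated by an arrow with the same
ends. So the sets $e^{-\gamma_i}\cA_i$ generate a bounded semigroup. By
saturation, its union $\mathcal{S}$ with $\cJ$ is again a semigroup.

The members of $\mathcal{S}$ are nonexpansive in the norm
$\nu(x)=\sup_{W\in\mathcal{S}}|Wx|$. For $|x|=|y|=1$ we have
$K^{-1}yx^T\in\cJ$, so $\nu(y)\le K\nu(x)$. Thus a multiple of $\nu$ lies
in $\cN_K$, and $\sum_i\gamma_i\ge\Gamma$.

The $m$--tuples of laws form a weakly compact convex set. By the minimax
theorem, one of them satisfies $\sum_i\E(g_i+u(t_i)-u(s_i))\ge\Gamma$ for
all $u$. Taking $u=0$, and then all real multiples of a given $u$, gives
the two assertions.
\ep

\begin{lemma}
\label{merge}
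There are $m_0$ and $c>0$, depending only on $K$, with the following
property. In any list of $m>m_0$ saturated sets, one can replace at least
$cm$ disjoint pairs by their products, in suitable orders, so that
$\Gamma$ decreases by at most $O(m^{-1/5})$.
\end{lemma}

\bp
For $\nu\in\cN_K$ write
\[
u_\nu(\theta)=\log\nu(z(\theta)),\qquad
\psi_\nu(A,\theta)=\log\nu(Az(\theta))-u_\nu(\theta)\ \le\ \log\nu^0(A).
\]
If $\sigma$ is a seminorm, then $f=\sigma\circ z$ has Lipschitz constant
at most $\max f$, and $f''+f\ge0$ as a distribution. Hence
\begin{equation}
\label{semiconvex}
|(\log f)'|\le\kappa,\qquad(\log f)''\ge-1-\kappa^2
\end{equation}
on any interval where $f\ge\kappa^{-1}\max f>0$. In particular the measure
$\tau_\nu=|u_\nu''|$ has mass $O(1)$ on $(0,\pi)$. On a closed interval
$J$ with interior $J^\circ$, the function $u_\nu$ differs from its linear
interpolant by at most $|J|\tau_\nu(J^\circ)$.

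{\it Step 1: fixing most arrows.} Take the arrows of Lemma
\ref{circulation}, and regard the common sum $\beta$ of the laws as a
measure of mass $m$ on $[0,\pi)$. Let $D=\lfloor m/20\rfloor$. Cut
$\beta+(m/\pi)\,d\theta$ from left to right into $D$ parts of equal mass,
splitting atoms when necessary. This gives $\beta=\sum_{q=1}^D\beta_q$,
where $\beta_q$ has mass $m_q\le2m/D$ and is carried by a closed interval
$J_q$ of length at most $2\pi/D$. The $J_q$ are consecutive, and some may
be points.

Assign each tail and each head at random to a {\it cell}
$q\in\{1,\ldots,D\}$, with probability $d\beta_q/d\beta$ evaluated at its
position. In cell $q$ the expected numbers of tails and of heads are both
$m_q$. The expected sum of the positions of its heads, minus that of its
tails, is $0$.

These $3D$ expectations and $\sum_i\E g_i$ form a vector in $\R^{3D+1}$.
The $i$th arrow contributes to it a point of the convex hull of its
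possible contributions. The Shapley--Folkman lemma \cite[Section
3.1]{Schn14} says that a point of $\sum_i{\rm conv}\,Y_i\subset\R^k$ is a
sum of points $y_i\in{\rm conv}\,Y_i$, with $y_i\in Y_i$ for all but at
most $k$ indices. So we may change the laws, keeping all these
expectations, so that all but at most $3D+1$ arrows are deterministic,
together with their cells. Call these arrows {\it fixed}.

We have $\psi_\nu(A_i,s_i)=g_i+u_\nu(t_i)-u_\nu(s_i)$. In each cell the
linear interpolant of $u_\nu$ contributes $0$ to the expected sum. Thus,
for all $\nu\in\cN_K$,
\begin{equation}
\label{rounded}
\sum_i\E\psi_\nu(A_i,s_i)\ \ge\
\Gamma-\sum_q2m_q|J_q|\tau_\nu(J_q^\circ)\ \ge\ \Gamma-O(1/m).
\end{equation}

{\it Step 2: placing tails between heads.} Call a cell {\it rich} if it
has at least one tail and at least two heads of fixed arrows. In any other
cell, $m_q$ is at most $1$ plus the expected number of ends of nonfixed
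arrows in it. The cells that are not rich therefore have total mass at
most $D+2(3D+1)\le m/2$, and so there are at least $D/4$ rich cells.

List the rich cells in order and group them in consecutive triples. The
triples span intervals with disjoint interiors, so at least half of them
span length $O(1/m)$. In each of these choose a fixed arrow $j$ with tail
in the middle cell. Choose also fixed arrows $j^-,j^+$, different from
$j$, with heads in the first and third cells. Then
\[
s_j\in L_j=[t_{j^-},t_{j^+}],\qquad|L_j|=O(1/m).
\]
An arrow is chosen in at most two triples, so each triple shares an arrow
with at most three others. We retain at least a quarter of the triples in
such a way that all chosen arrows are distinct. At least $cm$ triples
remain, and below $j$ runs over their middle arrows.

{\it Step 3: joining.} Independently for each $j$, choose
$i(j)\in\{j^-,j^+\}$ at random with $\E t_{i(j)}=s_j$. Replace $\cA_j$ and
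$\cA_{i(j)}$ by $\cA_j\cA_{i(j)}$. Since
\[
\psi_\nu(A_jA_i,s_i)=\psi_\nu(A_i,s_i)+\psi_\nu(A_j,t_i),
\]
it follows from (\ref{rounded}) that the value $\Gamma'$ of the new list
satisfies
\[
\Gamma'\ge\Gamma-O(1/m)+\min_{\nu\in\cN_K}\sum_j\Delta_j(\nu),\qquad
\Delta_j(\nu)=\psi_\nu(A_j,t_{i(j)})-\psi_\nu(A_j,s_j).
\]
For large $m$ we have $|A_jz(\theta)|\ge\|A_j\|/(2K^2)$ on $L_j$. So
(\ref{semiconvex}) holds there for $f(\theta)=\nu(A_jz(\theta))$, with
$\kappa=2K^3$. Hence $\Delta_j(\nu)=O(1/m)$. Jensen's inequality for
$\log f+(1+\kappa^2)\theta^2/2$ and the interpolation bound for $u_\nu$
give
\[
\E\Delta_j(\nu)\ge-O(m^{-2})-|L_j|\tau_\nu(L_j^\circ).
\]
The $L_j^\circ$ are disjoint, so $\sum_j\E\Delta_j(\nu)\ge-O(1/m)$.

By Hoeffding's inequality, for a given $\nu$ the sum $\sum_j\Delta_j(\nu)$
falls more than $bm^{-1/5}$ below its mean with probability at most
$\exp(-c'b^2m^{3/5})$, where $c'>0$ depends only on $K$. By Lemma
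\ref{entropy}, $\cN_K$ has a $Km^{-6/5}$--net with $\exp(O(m^{3/5}))$
elements. If $b$ is a large enough constant, some choice of the $i(j)$
avoids this event for every $\nu$ in the net. Finally,
$|\Delta_j(\nu)-\Delta_j(\nu')|\le4\dist(\nu,\nu')$. For that choice we
therefore have $\sum_j\Delta_j(\nu)\ge-O(m^{-1/5})$ on all of $\cN_K$.
\ep

The losses in Lemma \ref{merge} are summable under iteration. This gives
a counterpart of the Rota--Strang theorem in which each factor is used
exactly once.

\begin{theorem}
\label{finite}
Let $\cB_1,\ldots,\cB_N$ be nonempty finite sets of nonzero real
$2\times2$ matrices. Choose one matrix from each set, and arrange the $N$
chosen matrices into any number $r$ of nonempty products
$W_1,\ldots,W_r$. Let $P$ be the largest value of
$\prod_{s=1}^r(\|W_s\|/K)$ so obtained. Then
\[
P\ \le\ \min_{\nu\in\cN_K}\prod_{i=1}^N\nu^0(\cB_i)\ \le\ C_KP,
\]
where $C_K$ depends only on $K$.
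\end{theorem}

\bp
Call the minimum $\Lambda$. The first inequality follows from
$\|W\|\le K\nu^0(W)$. For the second, start from the saturated sets
$\cJ\cB_i\cJ$, for which $\Gamma=\log\Lambda$. Apply Lemma \ref{merge}
until at most $m_0$ sets remain. The lengths of the lists decrease at
least geometrically, so the total loss in $\Gamma$ is $O(1)$. Since the
Euclidean norm is in $\cN_K$, the remaining sets have members $U_l$ with
$\prod_l\|U_l\|\ge e^{-O(1)}\Lambda$.

The $U_l$ are products of members of $\cJ$ and of the $\cB_i$, with each
$\cB_i$ used once in all. Cut them at every factor from
$\cJ\setminus\{I\}$, and delete those factors. Each deleted factor has
norm at most $1/K$. Hence the nonempty pieces $W_s$ satisfy
$\prod_l\|U_l\|\le K^{m_0}\prod_s(\|W_s\|/K)\le K^{m_0}P$.
\ep

If nonzero matrices satisfy \CC\ for $\nu^0$, then $\prod_i\nu^0(A_i)$ has
a value in $[0,\infty)$ that does not depend on the order. Condition \DD\
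says that this value is $0$. The exact criterion asks only that it can be
made arbitrarily small.

\begin{theorem}
\label{zero}
For a sequence $A_1,A_2,\ldots$ of nonzero real $2\times2$ matrices, the
following are equivalent:

{\rm(i)} The general products are bounded and converge stably to $0$.

{\rm(ii)} There is a $K$ such that, for every $\epsilon>0$, some
$\nu\in\cN_K$ satisfies
\[
\sum_i(\nu^0(A_i)-1)_+<\infty\quad\mbox{and}\quad
\prod_i\nu^0(A_i)<\epsilon .
\]
If the $A_i$ are nonsingular, boundedness may be omitted from {\rm(i)}.
\end{theorem}

\bp
(ii) $\Longrightarrow$ (i): Boundedness follows from \CC. Adjoin finitely
many matrices $T$, and fix a permutation and $p$. Let $E$ index the $A_i$
among the first $p$ terms. Since $\|A\|/K\le\nu^0(A)\le K\|A\|$,
\[
\limsup_{r\to\infty}\|C_{p,r}\|\le
K\epsilon\prod_T\max(1,K\|T\|)\prod_{i\in E}\frac K{\|A_i\|},
\]
and $\epsilon$ is arbitrary.

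(i) $\Longrightarrow$ (ii): Let $M$ be as in (\ref{bdd}), take $K=2M$, and
suppose that (ii) fails for some $\epsilon$. Fix $L$. Let $\cB_i=\{A_i\}$
for $i\le L$ and $\cB_i=\{A_i,I\}$ for $i>L$. For $N\ge L$, the continuous
functions $\prod_{i\le N}\nu^0(\cB_i)$ on $\cN_K$ are nondecreasing in
$N$. Their limit is infinite where \CC\ fails and is at least $\epsilon$
elsewhere. By compactness one of them exceeds $\epsilon/2$ everywhere.

Theorem \ref{finite} now gives products $W_1,\ldots,W_r$ which together
use each of $A_1,\ldots,A_L$ once and each other term at most once, with
\[
\prod_{s=1}^r\frac{\|W_s\|}{2M}\ \ge\ \delta=\frac\epsilon{2C_K}.
\]
Since $\|W_s\|\le M$, we have $2^{-r}\ge\delta$. Thus $r\le r_0$ for an
integer $r_0$ independent of $L$, and $\prod_s\|W_s\|\ge\delta$.

Adjoin to the sequence $r_0$ copies of the rotation $R$ through $\pi/2$.
For unit vectors $x,y$, one of $|\langle x,y\rangle|$ and
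$|\langle x,Ry\rangle|$ is at least $1/\sqrt2$. Applied to singular
vectors, this gives
\[
\max(\|UW\|,\|URW\|)\ge\|U\|\|W\|/\sqrt2 .
\]
Join the $W_s$ accordingly, and put the unused copies of $R$ at one end.
We obtain a product of distinct terms of the enlarged sequence, of norm at
least $2^{-r_0/2}\delta$, which contains $A_1,\ldots,A_L$ and all copies
of $R$. Repeat the construction with $L$ larger than every index used so
far. The resulting index sets increase and exhaust the enlarged sequence,
so the products all occur in one sequence $(C_{0,r})$. This contradicts
(i).

The last assertion follows from Lemma \ref{uniform}.
\ep

\begin{remark}
{\rm Stability cannot be dropped from (i). If the $A_i$ are alternately
${\rm diag}(1,\frac12)$ and ${\rm diag}(\frac12,1)$, then the general
products converge to $0$, but $\nu^0(A_i)\ge1$ for every $\nu$.

Nor can (ii) be replaced by \CC\ and \DD\ for a single norm. For $k\ge1$
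let $x_k=z(4^{-k})$, $y_k=z(2\cdot4^{-k})$ and $P_k=y_kx_k^T$. Form a
sequence with $2\cdot17^k$ copies of $P_k$ and $17^k$ copies of $P_k^T$
for each $k$. All terms have Euclidean norm $1$. Suppose that $a$ matrices
are adjoined and that a product contains all copies of $P_k$. At least
$17^k-a-1$ of these copies have as left neighbor an original term other
than $P_k^T$. Each such pair contributes an inner product at most
$\cos4^{-k}$. Since $(\cos4^{-k})^{17^k}\to0$, (i) holds. On the other
hand $\mu(P_k)\mu(P_k^T)\ge\rho(y_ky_k^T)=1$ for every submultiplicative
norm $\mu$. Thus $1-\mu(P_k)\le\mu(P_k^T)-1$, and \CC\ excludes \DD.}
\end{remark}

\section{Applications to Partial Norms and Stochastic Matrices}
\label{sec7}

Let $H$ be a common invariant subspace of the $A_i$, with $\dim H\ge2$.
The {\it partial norm} $\nu_H^0(A)$ of \cite{NeSc98} is the operator norm
of $A_{|H}$. Every norm on $H$ extends to $\F^n$. So, if the restrictions
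$(A_i)_{|H}$ have bounded general products, the results of Section 4 hold
for partial norms, with $d$ computed from $\dim H$. In particular, on a
real invariant plane the general products are bounded exactly when \CC\
holds for some partial norm.

For column stochastic matrices take $H=\{x\in\R^n:e^Tx=0\}$, where
$e=(1,\ldots,1)^T$. Then $\nu_H^0$ is a {\it coefficient of ergodicity},
and the general products are {\it weakly ergodic} if their restrictions to
$H$ converge to $0$. For three states we obtain a converse to the
ergodicity test of \cite[Section 4]{NeSc98}.

\begin{cor}
\label{markov}
Let $P_1,P_2,\ldots$ be $3\times3$ column stochastic matrices, none of
rank one. The following are equivalent:

{\rm(i)} The general products are weakly ergodic, and remain so whenever
finitely many stochastic matrices are adjoined.

{\rm(ii)} There is a $K$ such that, for every $\epsilon>0$, some norm
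$\nu$ with $|x|\le\nu(x)\le K|x|$ on $H$ satisfies
\[
\sum_i(\nu_H^0(P_i)-1)_+<\infty\quad\mbox{and}\quad
\prod_i\nu_H^0(P_i)<\epsilon .
\]
\end{cor}

\bp
The restrictions to the plane $H$ are nonzero and have bounded products.
Let $\Pi$ be the orthogonal projection on $H$, and let $T$ be any linear
map of $H$. For small $s>0$ the matrix $\frac13ee^T+sT\Pi$ is stochastic
and restricts to $sT$. Thus (i) is stable convergence to $0$ on $H$, and
Theorem \ref{zero} applies.
\ep

\end{document}
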